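\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\e}{\mathrm e}
\newcommand{\Oexp}{O_{\mathrm e}}
\newcommand{\oexp}{o_{\mathrm e}}
\newcommand{\cost}{\operatorname{cost}}

\title{From Gaussian process to Weibull tail:\\ large deviations of Bayesian neural network priors at all scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden unit of a Bayesian neural network is asymptotically Gaussian at large width, yet at every finite width it has a Weibull-type tail that gets heavier with depth. We determine what lies between these two descriptions for ReLU networks whose weights are Weibull-tail and heavier than Gaussian, with a different tail parameter allowed in each layer. We prove a large deviation principle in function space at every speed. Its rate function is the cost of an \emph{effective network}, in which finitely many exceptional units interact with an infinitely wide bulk. This gives the first-order asymptotics of all extreme quantiles of a unit and the exact range of the Gaussian approximation. For identically distributed layers of width $n$, depth makes the tails lighter between the end of that range and level $\sqrt n$, and heavier only beyond. We also find the width at which the posterior, in the large deviation normalization, departs from kernel regression. With Laplace weights, one hidden layer and $N$ observations, this width is of order $N^3$.
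\end{abstract}

\section{Introduction}

A prior for a neural network is chosen on the weights, but predictions depend on the law it induces on functions. To compare weight priors, one has to know which of their features survive in function space, and at which scale.

In the infinite-width limit, very few do. Units converge to a Gaussian process \citep{neal,matthews} for a broad class of weight distributions \citep{hanin,celli}, and beyond the first layer only the variance of the weights enters the limit.

At finite width the picture is different. Building on the moment bounds of \citet{vlad19}, \citet{vag} showed that weights with tail parameters $\beta_1,\dots,\beta_L$ produce units in layer $L$ with tail parameter $(1/\beta_1+\dots+1/\beta_L)^{-1}$. They suggested that such heavy tails might explain the benefits of heavy-tailed weight priors observed by \citet{fortuin}. Their parameter does not involve the width. It therefore does not tell us where the heavy tail begins, which functions populate it, or whether a posterior ever reaches it.

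These are large deviation questions. Large deviations of wide deep networks have recently been studied by \citet{mpt,vogel,abh,functional}, and linked to feature learning by \citet{ptz}. All these works assume Gaussian weights, for which a layer depends on the previous one only through a kernel. This reduction is not available for the priors considered here. Neither is Cram\'er's theorem, since squared units have no exponential moments.

We call a symmetric random variable $w$ \emph{Weibull-tail} with parameter $\beta>0$ if
\begin{equation}\label{eq:wt}
\PP(|w|>t)=\e^{-r(t)},\qquad r(t)=t^\beta l(t),\quad l\text{ slowly varying}.
\end{equation}
We treat the whole range $0<\beta<2$, which includes the Laplace distribution. The width $n$ and the level of the deviation tend to infinity with no relation imposed between them.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We introduce \emph{effective networks} (Section~\ref{sec:eff}) and prove that their cost governs the large deviations of the prior, in the uniform topology and at every speed (Theorem~\ref{thm:ldp}).
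\item We deduce the tail of a unit at all levels, with sharp constants in the exponent (Theorems~\ref{thm:quantile} and~\ref{thm:iid}). The Gaussian tail and the tail of \citet{vag} are the first and the last of a sequence of phases. Earlier results are compared with ours in Section~\ref{sec:comp}.
\item We identify the limit of the posterior. At a critical width determined by the tail parameter, it changes from kernel ridge regression to a regression that also fits a sparse network to the data (Section~\ref{sec:post}).
\end{itemize}

\section{Weibull-tail weights and effective networks}\label{sec:eff}

Fix a depth $L\ge2$ and a compact set $\X\subset\R^d$, and let $\phi(t)=\max\{t,0\}$. We write $|\cdot|$ for the Euclidean and Frobenius norms. For a kernel $C$, $\|\cdot\|_C$ is the norm of its reproducing kernel Hilbert space (RKHS), set to $+\infty$ outside that space.

Each layer $\ell\le L$ has a weight distribution which does not depend on the width. It is symmetric, has variance one, and satisfies \eqref{eq:wt} with a function $r_\ell$ and a parameter $\beta_\ell\in(0,2)$. Other variances would only multiply the units by constants. Put
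\[
b_\ell(p)=\inf\{t\ge0:r_\ell(t)\ge p\}.
\]
This is the size that a single weight reaches with probability $\e^{-p}$. We abbreviate it to $b_\ell$. Since $\beta_\ell<2$, it is much larger than the corresponding Gaussian size $\sqrt p$.

On an event of probability $\e^{-p}$, a unit can become large in two ways. Its many ordinary incoming weights can be slightly biased, or a few large weights can connect it to large units of the previous layer. If it is large enough, it in turn changes the ordinary units of the next layer. The following scales record this competition.

\begin{definition}[Scales and regimes]\label{def:scales}
For a width $n$ and a speed $p$, let $\kappa_0=1$, $s_0=\sqrt n$ and
\begin{equation}\label{eq:scales}
s_\ell=\max\Big\{\sqrt p\,\kappa_{\ell-1},\ \frac{b_\ell s_{\ell-1}}{\sqrt n}\Big\},\qquad
\kappa_\ell=\max\Big\{\kappa_{\ell-1},\ \frac{s_\ell}{\sqrt n}\Big\}.
\end{equation}
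A \emph{regime} is a sequence of pairs $(n,p)$, with $n\to\infty$ and $p\to\infty$, along which the limits
\[
a_\ell=\lim\frac{\sqrt p\,\kappa_{\ell-1}}{s_\ell},\quad
a'_\ell=\lim\frac{b_\ell s_{\ell-1}}{\sqrt n\,s_\ell},\quad
c_\ell=\lim\frac{\kappa_{\ell-1}}{\kappa_\ell},\quad
c'_\ell=\lim\frac{s_\ell}{\sqrt n\,\kappa_\ell}
\]
exist for $1\le\ell\le L$. We also set $c_0=0$ and $c'_0=1$.
\end{definition}

Here $s_\ell$ is the size of the exceptional units of layer $\ell$, and $\kappa_\ell$ is the root mean square size of the layer. The limits lie in $[0,1]$, and $\max\{a_\ell,a'_\ell\}=\max\{c_\ell,c'_\ell\}=1$. Every sequence with $n,p\to\infty$ has a subsequence which is a regime.

\begin{definition}[Effective network]\label{def:eff}
Fix a regime. An \emph{effective network} $\xi$ of size $k$ is built layer by layer, starting from the functions $v_i^{(0)}(x)=x_i$, $i\le d$, and the kernel $B_0=0$. Layer $\ell$ has two parts.
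\begin{enumerate}
\item[(i)] Its \emph{bulk} is the random function
\[
\Gamma_\ell=c_{\ell-1}Z+c'_{\ell-1}\sum_i w_iv_i^{(\ell-1)},
\]
where $Z$ is a centered Gaussian process with covariance $B_{\ell-1}$, the $w_i$ follow the weight distribution of layer $\ell$, and all are independent. It defines the kernels
\[
C_\ell(x,x')=\E[\Gamma_\ell(x)\Gamma_\ell(x')],\qquad
B_\ell(x,x')=\E[\phi(\Gamma_\ell(x))\phi(\Gamma_\ell(x'))].
\]
\item[(ii)] Its \emph{exceptional units} are obtained by choosing real numbers $\theta^{(\ell)}_{ji}$ and functions $u^{(\ell)}_j$ in the RKHS of $C_\ell$:
\[
\gamma_j^{(\ell)}=a_\ell u_j^{(\ell)}+a'_\ell\sum_i\theta_{ji}^{(\ell)}v_i^{(\ell-1)},\qquad
v_j^{(\ell)}=\phi(\gamma_j^{(\ell)}),\qquad j\le k.
\]
\end{enumerate}
The output is $F(\xi)=\gamma_1^{(L)}$, and
\[
\cost(\xi)=\sum_{\ell=1}^L\Big(\frac12\sum_j\|u_j^{(\ell)}\|_{C_\ell}^2+\sum_{j,i}|\theta_{ji}^{(\ell)}|^{\beta_\ell}\Big).
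\]
\end{definition}

An effective network is a deterministic object, since the bulk enters only through expectations. We attach to $f\in\mathcal C(\X)$ the least cost of approximating it by effective networks of any size:
\begin{equation}\label{eq:rate}
I(f)=\lim_{\eta\downarrow0}\ \inf\{\cost(\xi):\|F(\xi)-f\|_\infty<\eta\}.
\end{equation}

\begin{rem}
If $c'_\ell=0$ for all $\ell\ge1$, then $C_\ell$ does not depend on $\xi$. It is the covariance of the infinite-width limit of layer $\ell$, which we denote by $K_\ell$. By symmetry, $K_\ell(x,x)=2^{1-\ell}|x|^2$. If $c'_\ell>0$, the exceptional units change the bulk of the next layer, which is then in general not Gaussian.
\end{rem}

\section{Induced priors at all scales}\label{sec:main}

Consider a network with $n$ units per layer and independent weights, distributed as in Section~\ref{sec:eff}. Its pre-activations and post-activations are
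\begin{equation}\label{eq:net}
g_j^{(\ell)}(x)=\frac1{\sqrt n}\sum_iw_{ji}^{(\ell)}h_i^{(\ell-1)}(x),\qquad h_j^{(\ell)}=\phi(g_j^{(\ell)}).
\end{equation}
We take $h^{(0)}(x)=\sqrt n\,x$, so that $g_j^{(1)}(x)=\sum_{i\le d}w^{(1)}_{ji}x_i$. Let $g=g_1^{(L)}$, which may be read as a hidden unit or as the output. The proofs of the results below are in the appendices.

\begin{thm}[Large deviations at every speed]\label{thm:ldp}
Along any regime, $g/s_L$ satisfies a large deviation principle in $(\mathcal C(\X),\|\cdot\|_\infty)$ with speed $p$ and rate function $I$. That is, $I$ has compact level sets, and for every Borel set $\mathcal A$,
\[
-\inf_{\operatorname{int}\mathcal A}I\le\liminf\frac1p\log\PP\Big(\frac g{s_L}\in\mathcal A\Big)
\le\limsup\frac1p\log\PP\Big(\frac g{s_L}\in\mathcal A\Big)\le-\inf_{\overline{\mathcal A}}I.
\]
\end{thm}

\begin{rem}[Gaussian layers]\label{rem:gauss}
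If $\limsup\log p/\log n<1$, the theorem also holds when some or all layers have standard Gaussian weights. For these layers one sets $b_\ell=0$ and $\theta^{(\ell)}=0$.
\end{rem}

At a single input $x\ne0$, one exceptional unit per layer is optimal, and the variational problem becomes finite-dimensional. Let $|x|_*=\max\{\theta\cdot x:\sum_i|\theta_i|^{\beta_1}\le1\}$. Starting from $V_1=|x|^2$ and $y_0=\sqrt n\,|x|_*$, define
\begin{equation}\label{eq:rec}
y_\ell=\sqrt{2p\,t_\ell V_\ell}+(t'_\ell)^{1/\beta_\ell}\,\frac{b_\ell\,y_{\ell-1}}{\sqrt n},\qquad
V_{\ell+1}=\frac{V_\ell}2+\frac{y_\ell^2}n.
\end{equation}
Let $\Psi_n(p)$ be the maximum of $y_L$ over all $t_\ell,t'_\ell\ge0$ with $\sum_\ell(t_\ell+t'_\ell)\le1$.

\begin{thm}[Extreme quantiles of a unit]\label{thm:quantile}
Let $Q_n(p)=\inf\{t:\PP(g(x)>t)\le\e^{-p}\}$. As $n,p\to\infty$ in any manner, $Q_n(p)\sim\Psi_n(p)$, and both are of order $s_L$.
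\end{thm}

By \eqref{eq:scales}, $\log Q_n(n^\tau)/\log n$ converges to a convex piecewise linear function of $\tau>0$. Its first slope is the Gaussian value $1/2$. Its last slope is $\sum_\ell1/\beta_\ell$, the value found by \citet{vag} at fixed width. Other slopes can occur in between.

For example, take $L=3$, $r_\ell(t)\asymp t^{\beta_\ell}$ and $(\beta_1,\beta_2,\beta_3)=(\frac12,1,1)$. Then $s_3\asymp\max\{\sqrt p,\ p^{5/2}/\sqrt n,\ p^4/n\}$, so
\[
-\log\PP(g(x)>t)\asymp
\begin{cases}
t^2,&1\ll t\le n^{1/8},\\
(t\sqrt n)^{2/5},&n^{1/8}\le t\le n^{1/3},\\
(tn)^{1/4},&t\ge n^{1/3}.
\end{cases}
\]
Inside the middle phase, $F(\xi)$ lies in the RKHS of a kernel built from $\Gamma_2(x)=\sum_iw_i\phi(\theta_i^{(1)}\cdot x)$. A few first-layer units thus select the kernel. The reversed parameters $(1,1,\frac12)$ give the same three orders of magnitude by another mechanism. In their middle phase $F(\xi)=\sum_j\theta_j\phi(u_j)$, with each $u_j$ in the RKHS of $K_2$.

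When all layers share one distribution, there are only two phases. Let $f_\theta(x)=\theta^{(L)}\phi(\cdots\phi(\theta^{(1)}x))$ denote an ordinary ReLU network of depth $L$, with any finite widths and a scalar output. Define
\[
R(f)=\lim_{\eta\downarrow0}\ \inf\Big\{\sum_{\ell,j,i}|\theta^{(\ell)}_{ji}|^\beta:\|f_\theta-f\|_\infty<\eta\Big\}.
\]
This is the $\ell^\beta$ analogue of the representation cost of weight decay \citep{savarese}.

\begin{thm}[Identically distributed layers]\label{thm:iid}
Assume that $r_\ell=r$ for all $\ell$, and write $\beta$ and $b$ for $\beta_\ell$ and $b_\ell$.
\begin{enumerate}
\item[(i)] For large $p$, $s_L=\max\{\sqrt p,\ b^Ln^{-(L-1)/2}\}$. Suppose that $n,p\to\infty$, $\sqrt p/s_L\to\alpha$ and $b^Ln^{-(L-1)/2}/s_L\to\alpha'$. Then the large deviation principle of Theorem~\ref{thm:ldp} holds with
\begin{equation}\label{eq:infconv}
I(f)=\inf\Big\{\frac12\|u\|_{K_L}^2+R(f_1):f=\alpha u+\alpha'f_1\Big\},
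\end{equation}
and the infimum is attained when it is finite.
\item[(ii)] For $x\ne0$, as $n,t\to\infty$ in any manner,
\begin{equation}\label{eq:tail}
-\log\PP(g(x)>t)\sim\min_{0\le\lambda\le1}\bigg\{\frac{(1-\lambda)^2t^2}{2K_L(x,x)}
+\lambda^{\beta/L}\,L\,r\Big(\Big(\frac{n^{(L-1)/2}\,t}{|x|_*}\Big)^{1/L}\Big)\bigg\}.
\end{equation}
\end{enumerate}
\end{thm}

In \eqref{eq:tail}, a fraction $\lambda$ of the deviation travels along a single chain of large units, and the rest is Gaussian. At level $t=n^\tau$ we obtain $-\log\PP(g(x)>n^\tau)=n^{e_L(\tau)+o(1)}$, where
\[
e_L(\tau)=\min\Big\{2\tau,\ \frac\beta2+\frac\beta L\Big(\tau-\frac12\Big)\Big\}.
\]
The Gaussian tail is therefore correct, on the logarithmic scale, for $\tau$ below
\[
\tau_L=\frac{\beta(L-1)}{2(2L-\beta)},
\]
and incorrect above it. For Laplace weights, $\tau_2,\tau_3,\tau_4$ equal $\frac16,\frac15,\frac3{14}$. The Gaussian range \emph{grows} with depth.

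Moreover, $e_{L+1}(\tau)>e_L(\tau)$ for $\tau_L<\tau<\frac12$, whereas $e_{L+1}(\tau)<e_L(\tau)$ for $\tau>\frac12$. Deeper units have lighter tails in the first range and heavier tails only in the second. These exponents do not depend on the weight variances. The reason for the reversal is that an extra link multiplies the signal along a chain by $b/\sqrt n$, which is a loss until the weights exceed $\sqrt n$.

\section{Comparison with other descriptions}\label{sec:comp}

\subsection{Fixed width and Gaussian weights}

The generalized Weibull-tail class of \citet{vag} only requires upper and lower bounds of the form \eqref{eq:wt}. It identifies a tail parameter and absorbs the dependence on the width into slowly varying factors. We assume \eqref{eq:wt} itself in order to obtain constants. For Gaussian weights, exact marginal densities are given by \citet{zp} and \citet{noci}.

Also for Gaussian weights, \citet{mpt} prove large and moderate deviation principles on finite input sets, \citet{vogel} considers the ReLU, and \citet{abh} treat the covariance process. The closest result to Theorem~\ref{thm:ldp} is the functional principle of \citet{functional}, at speed $n$. We follow their scheme for passing from finite input sets to functions. The finite-dimensional arguments differ: their deviations come from tilting all the units of a layer, whereas ours are carried by finitely many units at every speed. By Remark~\ref{rem:gauss}, a fully Gaussian network keeps the rate function $\frac12\|\cdot\|^2_{K_L}$ at all speeds up to $n^{1-\varepsilon}$.

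\subsection{Big jumps and sparse structures}

For $L=2$ and a single input, $g(x)$ is a normalized sum of independent terms with tail parameter $\beta/2$. Formula \eqref{eq:tail} is then the transition between Gaussian and one-big-jump behavior discovered by \citet{nagaev}, in the logarithmic form of \citet{brosset}. Big jumps of sums of random vectors are studied by \citet{gpt}. In a deep network the summands are dependent, and the two mechanisms feed into each other across layers.

Our splitting of a weight matrix into a bounded part and a sparse part is borrowed from the large deviation theory of Wigner matrices without Gaussian tails \citep{bc,augeri}. Bulks of the form $\Gamma_\ell$ resemble the limits of \citet{lee}, where dependent weights make large units typical. Here the weights are independent, and large units occur only under conditioning on rare events.

\section{Applications to the posterior}\label{sec:post}

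\paragraph*{Posterior limit.}
Let $(X_i,Y_i)_{i\ge1}$ be independent and identically distributed, with $X_i\in\X$ of law $\mu$, $\E Y_i^2<\infty$ and $f_0(x)=\E[Y_i\mid X_i=x]$. We fit the first $N$ observations with a Gaussian likelihood of fixed variance $\sigma^2$ and a network of width $n=n_N$. The prior is the law of $g/s_L$ with $p=N$. This normalization makes prior and likelihood compete at the same exponential order, as in the Gaussian analysis of \citet{ptz}.

\begin{thm}[Posterior concentration]\label{thm:post}
Assume that $(n_N,N)$ is a regime. Almost surely, for each $\eta>0$, the posterior mass of the functions at uniform distance at least $\eta$ from the set of minimizers of
\begin{equation}\label{eq:obj}
\frac1{2\sigma^2}\|f-f_0\|^2_{L^2(\mu)}+I(f)
\end{equation}
tends to zero exponentially fast in $N$.
\end{thm}

\paragraph*{Critical width.}
For identically distributed layers, put
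\[
n_c=\big(b(N)^{2L}/N\big)^{1/(L-1)}=N^{\frac{2L-\beta}{\beta(L-1)}+o(1)}.
\]
If $n\gg n_c$, then $s_L=\sqrt N$ and \eqref{eq:obj} is kernel ridge regression with the infinite-width kernel. If $n\ll n_c$, the penalty is $R$ and the kernel plays no role. If $n/n_c$ has a limit in $(0,\infty)$, then $s_L\asymp\sqrt N$ and both terms of \eqref{eq:infconv} are present. In that case the sparse network is used only when the signal is strong enough.

\begin{prop}[Signal strength]\label{prop:signal}
Let $I$ be given by \eqref{eq:infconv} with $\alpha,\alpha'>0$. Let $f_0=\lambda f_\theta$, where $\lambda>0$ and $f_\theta$ is a fixed network, nonzero in $L^2(\mu)$. Let $f_{\rm ker}$ minimize \eqref{eq:obj} under the constraint $f_1=0$ in \eqref{eq:infconv}. For small $\lambda$, $f_{\rm ker}$ is the unique minimizer of \eqref{eq:obj}. As $\lambda\to\infty$, all minimizers are within $O(\lambda^{\beta/(2L)})$ of $f_0$ in $L^2(\mu)$, whereas the error of $f_{\rm ker}$ is a positive constant times $\lambda$.
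\end{prop}

For Laplace weights, $n_c\asymp N^{(2L-1)/(L-1)}$, which is $N^3$ for one hidden layer and exceeds $N^2$ at every depth. For Gaussian weights, Remark~\ref{rem:gauss} gives kernel ridge regression as soon as $n\ge N^{1+\varepsilon}$. The weight tails thus decide between kernel regression and learned features over a polynomially large range of overparameterized widths.

\section{Conclusion}

The Gaussian process limit and the Weibull tail of hidden units are the two ends of one variational problem. Its solution locates the transitions between them and shows how the tail parameters of the weights reach the posterior. Our results concern logarithms of probabilities, fixed depth and independent weights. Growing depth and correlated weights are not covered.

\appendix

\section{Regular variation and large deviation tools}

We use the following facts \citep[Theorems 1.5.6 and 1.5.12]{bgt}. The function $b_\ell(\cdot)$ is regularly varying with index $1/\beta_\ell$, $b_\ell(r_\ell(t))\sim t$ and $r_\ell(b_\ell(t))\sim t$. For $\varepsilon>0$ and large $t,t'$, Potter's bound reads
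\[
b_\ell(t')/b_\ell(t)\le2\max\{(t'/t)^{1/\beta_\ell-\varepsilon},(t'/t)^{1/\beta_\ell+\varepsilon}\}.
\]

We also use three standard results on large deviation principles (LDPs) from \citet{dz}.
\begin{itemize}
\item \emph{G\"artner--Ellis theorem} (Theorem 2.3.6). If $p^{-1}\log\E\e^{p\lambda\cdot X}\to\frac12\lambda^\top\Sigma\lambda$ for all $\lambda\in\R^m$, then $X$ satisfies an LDP with rate $\frac12\|\cdot\|^2_\Sigma$.
\item \emph{Local criterion} (Theorem 4.1.11 and Lemma 1.2.18). An exponentially tight sequence satisfies an LDP with rate $I$ if, at each point $y$, the upper and lower exponential rates of the probability of a ball around $y$ both tend to $-I(y)$ as the radius tends to zero.
\item \emph{Lifting} (Theorems 4.6.1 and 4.2.4). If a sequence is exponentially tight in $\mathcal C(\X)$, and its restriction to each finite $S\subset\X$ satisfies an LDP with rate $I_S$, then it satisfies an LDP with rate $\sup_SI_S(f|_S)$. This rate has compact level sets.
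\end{itemize}

An event is \emph{overwhelming} if $p^{-1}\log$ of the probability of its complement tends to $-\infty$. We write $X=\oexp(y)$ if $\{|X|\le\eta y\}$ is overwhelming for every $\eta>0$. We write $X=\Oexp(y)$ if
\[
\lim_{M\to\infty}\limsup\,p^{-1}\log\PP(|X|>My)=-\infty.
\]
These symbols obey the usual rules for sums and products.

Fix $\delta\in(0,1/10)$ such that, for all $\ell$ and all large $t$,
\begin{equation}\label{eq:delta}
b_\ell(t)\ge t^{1/2+2\delta},\qquad b_\ell(t^\delta)\le t^{1/5}.
\end{equation}
\textbf{We assume $p\ge n^\delta$ until Step 3 of the proof of Theorem~\ref{thm:ldp}.} In particular, any fixed power of $n$ is $\e^{o(p)}$. Put $T=1+\max_\ell b_\ell(\log^2n)$, which is at most a power of $\log n$. By \eqref{eq:delta}, $\sqrt p/b_\ell$ is \emph{polynomially small}, meaning bounded by a negative power of $n$. It remains so after multiplication by powers of $T$ and $\log n$.

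\begin{lm}\label{lm:scales}
For each $\ell$, $T^2(p+\sqrt{pn})\,\kappa_{\ell-1}^2=o(n\kappa_\ell^2)$.
\end{lm}
\begin{proof}
For $p\le n^{1-\delta}$ this follows from $\kappa_\ell\ge\kappa_{\ell-1}$. For $p>n^{1-\delta}$, \eqref{eq:delta} gives $b_i\ge n^{1/2+\delta}$ for all $i$. By induction, $\kappa_i=s_i/\sqrt n$ and $s_i=b_i\kappa_{i-1}$. Hence $n\kappa_\ell^2=b_\ell^2\kappa_{\ell-1}^2$, and $\max\{p,n\}/b_\ell^2$ is polynomially small.
\end{proof}

For a matrix $V$ with $m$ columns, $V_i\in\R^m$ is its $i$th row and $V_J$ is the submatrix of rows in $J$. For a positive semidefinite $m\times m$ matrix $B$, define
\[
\Phi_\ell(B,V)=\E[\phi(\Gamma)\phi(\Gamma)^\top],\qquad\Gamma=B^{1/2}Z+\sum_iw_iV_i,
\]
where $Z$ is standard Gaussian, the $w_i$ are weights of layer $\ell$, and all are independent.

\begin{lm}\label{lm:phi}
\begin{enumerate}
\item[(i)] $\Phi_\ell$ is bounded and uniformly continuous on bounded sets, uniformly in the number of rows of $V$.
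\item[(ii)] For all $M,\eta>0$ there is $\varepsilon>0$ such that $|V|\le M$ and $\max_{i\notin J}|V_i|\le\varepsilon$ imply
$|\Phi_\ell(0,V)-\Phi_\ell(V_{J^c}^\top V_{J^c},V_J)|\le\eta$.
\end{enumerate}
\end{lm}
\begin{proof}
For any two square-integrable random vectors,
\begin{equation}\label{eq:L2}
|\E\phi(\Gamma)\phi(\Gamma)^\top-\E\phi(\Gamma')\phi(\Gamma')^\top|\le(\|\Gamma\|_{L^2}+\|\Gamma'\|_{L^2})\|\Gamma-\Gamma'\|_{L^2}.
\end{equation}
Using the same $Z$ and $w_i$ for $(B,V)$ and $(B',V')$ gives $\|\Gamma-\Gamma'\|_{L^2}^2=|B^{1/2}-B'^{1/2}|^2+|V-V'|^2$. This proves (i).

For (ii), take any sequence of such matrices with $\varepsilon\to0$, and a subsequence along which $V_{J^c}^\top V_{J^c}$ converges. Lindeberg's theorem applies to $\sum_{i\notin J}w_iV_i$, and second moments converge. So the quadratic Wasserstein distance between this sum and $\mathcal N(0,V_{J^c}^\top V_{J^c})$ tends to zero. Add the same independent vector $\sum_{i\in J}w_iV_i$ to both, and apply \eqref{eq:L2}.
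\end{proof}

\section{Properties of Weibull-tail weight matrices}

A weight of layer $\ell$ has the law of $\pm b_\ell(E)$, where $E$ is standard exponential and the sign is uniform and independent. Call the weight \emph{large} if $E>\log^2n$. Let $\tilde w$ be an independent variable with the law of $\pm b_\ell(E)$ given $E\le\log^2n$. We realize each weight as
\[
w=w^\bullet+\tilde w\,\mathbf 1\{E\le\log^2n\},\qquad w^\bullet=\pm b_\ell(E)\,\mathbf 1\{E>\log^2n\}.
\]
The weight matrix of a layer then decomposes as
\[
W=\tilde W+W^\bullet-D,
\]
where $\tilde W$ is independent of $W^\bullet$, and $D$ is the restriction of $\tilde W$ to the positions of the large weights. The variable $\tilde w$ is symmetric and bounded by $T$. Since $w$ has all moments, $1-1/n\le\E\tilde w^2\le1$ for large $n$. Also, $w-\tilde w$ is centered and tends to zero in $L^2$.

Let $\nu=\lceil p/\log n\rceil$, and for a matrix $H$ let
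\[
\|H\|_{(\nu)}=\max_{\#J\le\nu}|H_J|.
\]
If a matrix $P$ has at most $\nu$ nonzero entries, it has at most $\nu$ nonzero columns, so
\begin{equation}\label{eq:sparse}
|PH|\le|P|\,\|H\|_{(\nu)}.
\end{equation}

\begin{lm}[Large weights]\label{lm:large}
With overwhelming probability, layer $\ell$ has at most $\nu$ large weights. Moreover $|D|=\oexp(b_\ell)$ and $|W^\bullet|=\Oexp(b_\ell)$. If $W^{\bullet,k}$ is $W^\bullet$ with its $k$ largest entries in absolute value set to zero, then for each $\varepsilon>0$,
\[
\lim_{k\to\infty}\limsup\,p^{-1}\log\PP(|W^{\bullet,k}|>\varepsilon b_\ell)=-\infty.
\]
\end{lm}
\begin{proof}
Let $\mathcal S$ be the sum of the variables $E$ over the large weights of the layer. For large $n$,
\[
\E\e^{\mathcal S/2}\le\big(1+2\e^{-(\log^2n)/2}\big)^{n(n+d)}\le2.
\]
Thus $\mathcal S=\Oexp(p)$. More than $\nu$ large weights would force $\mathcal S>p\log n$, which proves the first claim. On the overwhelming event, $|D|\le T\sqrt\nu=o(b_\ell)$.

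Fix $q\in(\beta_\ell,2)$. By Potter's bound there is $A>1$ such that each large weight satisfies $|w^\bullet/b_\ell|^q\le2^q(E/p+(E/p)^A)$. So the entrywise $\ell^q$ norm satisfies
\[
\|W^\bullet/b_\ell\|_q^q\le2^q\big(\mathcal S/p+(\mathcal S/p)^A\big)=\Oexp(1).
\]
We conclude from $|W^\bullet|\le\|W^\bullet\|_q$ and $|W^{\bullet,k}|\le k^{1/2-1/q}\|W^\bullet\|_q$.
\end{proof}

The next lemma shows that the bounded weights act like Gaussian ones at scale $s_\ell$, even when their input has very large coordinates.

\begin{lm}[Bounded weights]\label{lm:mgf}
Fix $M$. Let $H$ be a deterministic matrix with $m$ columns such that
\begin{equation}\label{eq:good}
|H|\le M\sqrt n\,\kappa_{\ell-1},\qquad\|H\|_{(\nu)}\le Ms_{\ell-1}.
\end{equation}
Put $Y=\sum_i\tilde w_iH_i/(\sqrt n\,s_\ell)$ and $\Sigma=pH^\top H/(ns_\ell^2)$. Then $\operatorname{tr}\Sigma\le M^2$, and
\[
\Big|\frac1p\log\E\e^{p\lambda\cdot Y}-\frac12\lambda^\top\Sigma\lambda\Big|\le\varepsilon_n|\lambda|^2\qquad\text{for }|\lambda|\le\log n,
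\]
where $\varepsilon_n$ is polynomially small and does not depend on $H$ or $\lambda$.
\end{lm}
\begin{proof}
The trace bound follows from $s_\ell\ge\sqrt p\,\kappa_{\ell-1}$. Put $t_i=p\lambda\cdot H_i/(\sqrt n\,s_\ell)$, so that $\sum_it_i^2=p\lambda^\top\Sigma\lambda$. Let $J$ index the $\nu$ longest rows of $H$, or all rows if there are fewer. Since $s_\ell\ge b_\ell s_{\ell-1}/\sqrt n$,
\[
\frac1p\sum_{i\in J}t_i^2\le M^2|\lambda|^2\frac p{b_\ell^2}.
\]
As $0\le\log\E\e^{t\tilde w}\le T^2t^2/2$, the rows in $J$ contribute a polynomially small multiple of $|\lambda|^2$ to both terms of the difference.

For $i\notin J$ we have $|H_i|\le Ms_{\ell-1}/\sqrt\nu$. Hence $T|t_i|\le TM|\lambda|\sqrt{p\log n}/b_\ell$, which is polynomially small. By symmetry and Taylor expansion, $\log\E\e^{t_i\tilde w}=\frac12t_i^2\,\E\tilde w^2\,(1+O(T^2t_i^2))$. Summing over $i$ proves the lemma.
\end{proof}

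\section{Proofs for Bayesian neural networks}

Fix a set $S$ of $m$ inputs, and identify functions on $S$ with vectors in $\R^m$. Let $G^\ell$ and $H^\ell$ be the matrices with rows $g_j^{(\ell)}$ and $h_j^{(\ell)}$. Put
\[
U^\ell=\frac{H^\ell}{\sqrt n\,\kappa_\ell},\qquad\tilde G^\ell=\frac{\tilde W^\ell H^{\ell-1}}{\sqrt n}.
\]
Let $\mathcal E_\ell(M)$ be the event that $H^{\ell-1}$ satisfies \eqref{eq:good}. The \emph{past} of layer $\ell$ is the $\sigma$-field generated by all variables attached to earlier layers.

\begin{lm}[Size of a layer]\label{lm:apriori}
For $1\le\ell\le L$:
\begin{enumerate}
\item[(i)] $|G^\ell|=\Oexp(\sqrt n\,\kappa_\ell)$, $\|G^\ell\|_{(\nu)}=\Oexp(s_\ell)$ and $|G^\ell-\tilde G^\ell|=\Oexp(b_\ell s_{\ell-1}/\sqrt n)$;
\item[(ii)] $\max_j|\tilde G_j^\ell|=\oexp(\sqrt n\,\kappa_\ell)$;
\item[(iii)] $n^{-1}\phi(\tilde G^\ell)^\top\phi(\tilde G^\ell)=\kappa_{\ell-1}^2\Phi_\ell(0,U^{\ell-1})+\oexp(\kappa_\ell^2)$.
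\end{enumerate}
Part (i) also holds, uniformly in $x\neq x'$, when $G^\ell$ and $H^\ell$ are replaced by the columns $(g^{(\ell)}(x)-g^{(\ell)}(x'))/|x-x'|$ and $(h^{(\ell)}(x)-h^{(\ell)}(x'))/|x-x'|$.
\end{lm}
\begin{proof}
We argue by induction. The event $\mathcal E_1(M)$ is certain for large $M$. For $\ell>1$, part (i) for layer $\ell-1$ and the inequality $|H_j^{\ell-1}|\le|G_j^{\ell-1}|$ give
\begin{equation}\label{eq:goodprob}
\lim_{M\to\infty}\limsup\,p^{-1}\log\PP(\mathcal E_\ell(M)^c)=-\infty.
\end{equation}
The bound on $G^\ell-\tilde G^\ell=(W^\bullet-D)H^{\ell-1}/\sqrt n$ follows from \eqref{eq:sparse} and Lemma~\ref{lm:large}. Since $b_\ell s_{\ell-1}/\sqrt n\le s_\ell\le\sqrt n\,\kappa_\ell$, it remains to study $\tilde G^\ell$. We condition on the past and work on $\mathcal E_\ell(M)$. The rows of $\tilde G^\ell$ are then independent and identically distributed.

For each set $J$ of $\min\{\nu,n\}$ rows, take a $\frac12$-net of the unit sphere of $\R^{J\times m}$. Altogether this gives at most $n^\nu5^{m\nu}\le\e^{2p}$ matrices $\Lambda$, and $\|\tilde G^\ell\|_{(\nu)}\le2\max_\Lambda\sum_j\Lambda_j\cdot\tilde G^\ell_j$. Apply Lemma~\ref{lm:mgf} to each row, then Markov's inequality. The conditional probability that $\|\tilde G^\ell\|_{(\nu)}>2ts_\ell$ is at most $\exp(p(3+M^2-t))$. Hence $\|\tilde G^\ell\|_{(\nu)}=\Oexp(s_\ell)$.

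By Hoeffding's inequality, each entry of $\tilde G^\ell$ is conditionally sub-Gaussian with parameter $TM\kappa_{\ell-1}$. A union bound gives $\max_j|\tilde G_j^\ell|=\Oexp(T\sqrt p\,\kappa_{\ell-1})$, and (ii) follows from Lemma~\ref{lm:scales}.

The variable $|\tilde G^\ell_j|^2$ and the entries of $\phi(\tilde G^\ell_j)\phi(\tilde G^\ell_j)^\top$ are conditionally sub-exponential, with norm of order $T^2M^2\kappa_{\ell-1}^2$. By Bernstein's inequality \citep[Section 2.8]{vershynin}, their averages over $j$ differ from their conditional means by
\[
\Oexp\big(T^2\kappa_{\ell-1}^2(\sqrt{p/n}+p/n)\big)=\oexp(\kappa_\ell^2),
\]
again by Lemma~\ref{lm:scales}. The first mean is at most $M^2\kappa^2_{\ell-1}$, which completes (i). By \eqref{eq:L2} and $\|w-\tilde w\|_{L^2}\to0$, the second is $\kappa_{\ell-1}^2(\Phi_\ell(0,U^{\ell-1})+o(1))$. This gives (iii).

The proof of (i) used only $G^\ell=W^\ell H^{\ell-1}/\sqrt n$, $|H^\ell_j|\le|G^\ell_j|$ and a bound on $|H^0|/\sqrt n$. These hold uniformly for the difference quotients.
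\end{proof}

\paragraph*{The effective network inside the random network.}
Fix $k$. Put $J_0=\{1,\dots,d\}$ and $J_\ell=\{1,\dots,k\}$ for $\ell\ge1$. On $S$, we can parametrize an effective network by matrices $\xi=(\theta^\ell,z^\ell)_{\ell\le L}$, with $z^\ell\in\R^{k\times m}$ and $u_j^{(\ell)}=C_\ell^{1/2}z_j^\ell$. Definition~\ref{def:eff} becomes
\begin{equation}\label{eq:matrix}
\begin{aligned}
C_\ell&=c_{\ell-1}^2B_{\ell-1}+(c'_{\ell-1})^2(v^{\ell-1})^\top v^{\ell-1},&
B_\ell&=\Phi_\ell(c_{\ell-1}^2B_{\ell-1},c'_{\ell-1}v^{\ell-1}),\\
\gamma^\ell&=a_\ell z^\ell C_\ell^{1/2}+a'_\ell\theta^\ell v^{\ell-1},&v^\ell&=\phi(\gamma^\ell).
\end{aligned}
\end{equation}
In the cost we replace $\|u_j^{(\ell)}\|_{C_\ell}$ by $|z_j^\ell|$. This does not change any infimum, because $\|u\|_C=\min\{|z|:u=C^{1/2}z\}$. The output $F$ is continuous in $\xi$. Let $I_S$ be the function \eqref{eq:rate} for the input set $S$.

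We now extract a random parameter $\hat\xi$ from the network. Let $\theta^\ell$ be the $J_\ell\times J_{\ell-1}$ block of $W^{\bullet,\ell}/b_\ell$, where $W^{\bullet,\ell}$ here denotes the matrix of large weights of layer $\ell$. Let $\Delta$ be the maximum over $\ell$ of the Frobenius norm of the rest of $W^{\bullet,\ell}/b_\ell$. With $\zeta=1/\log n$ and independent standard Gaussian vectors $Z_j^\ell$ attached to layer $\ell$, put
\[
\Sigma_\ell=\frac{p\,(H^{\ell-1})^\top H^{\ell-1}}{ns_\ell^2},\qquad
z_j^\ell=(\Sigma_\ell+\zeta\,\mathrm{Id})^{-1/2}\Big(\frac{\tilde G_j^\ell}{s_\ell}+\sqrt{\frac\zeta p}\,Z_j^\ell\Big),\qquad j\le k.
\]
The added noise takes care of singular matrices $\Sigma_\ell$.

\begin{lm}\label{lm:controls}
For fixed $k$, $\hat\xi$ satisfies an LDP with speed $p$ and rate function $\cost$. The lower bound remains valid after intersection with the event $\{\Delta=0\}$.
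\end{lm}
\begin{proof}
Condition on the past of layer $\ell$. For fixed $\lambda$, the vector $\lambda'=(\Sigma_\ell+\zeta\,\mathrm{Id})^{-1/2}\lambda$ has norm at most $|\lambda|\sqrt{\log n}$. By Lemma~\ref{lm:mgf}, uniformly on $\mathcal E_\ell(M)$,
\[
p^{-1}\log\E[\e^{p\lambda\cdot z_j^\ell}\mid\text{past}]=\tfrac12\lambda'^\top(\Sigma_\ell+\zeta\,\mathrm{Id})\lambda'+o(1)=\tfrac12|\lambda|^2+o(1).
\]
The rows are conditionally independent. The G\"artner--Ellis theorem, applied along any sequence of pasts in $\mathcal E_\ell(M)$, gives a conditional LDP for $z^\ell$ with rate $\frac12|z|^2$, uniformly on that event.

For $t>0$ and large $n$, $\PP(|w^\bullet|>tb_\ell)=\e^{-r_\ell(tb_\ell)}=\exp(-pt^{\beta_\ell}(1+o(1)))$. So each entry of $\theta^\ell$ satisfies an LDP with rate $|\cdot|^{\beta_\ell}$. The event that layer $\ell$ has no large weight outside the block has probability tending to one. This event and the entries of $\theta^\ell$ are mutually independent, and they are independent of $z^\ell$ and the past.

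Now take a product of balls, one per layer, and condition successively on the layers. By \eqref{eq:goodprob}, for any prescribed $A$, the events $\mathcal E_\ell(M)^c$ contribute at most $\e^{-Ap}$ once $M$ is large. The conditional upper and lower bounds therefore multiply, with or without the event $\{\Delta=0\}$. The conditional upper bounds also give exponential tightness. The local criterion concludes the proof.
\end{proof}

Write $X\approx X'$ if, for every $\eta>0$,
\[
\lim_{\varepsilon\downarrow0}\ \sup_k\ \limsup\,p^{-1}\log\PP(\Delta\le\varepsilon,\ |X-X'|>\eta)=-\infty,
\]
where the upper limit is taken along the regime at fixed $k$. This holds in particular if $X-X'=\oexp(1)$ for each $k$. Uniformity in $k$ matters because $k$ will be chosen after $\varepsilon$.

\begin{prop}[Approximation]\label{prop:approx}
Let $\gamma^\ell,v^\ell,B_\ell,C_\ell$ be computed from $\hat\xi$ by \eqref{eq:matrix}. For $1\le\ell\le L$,
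\[
G^\ell_{J_\ell}/s_\ell\approx\gamma^\ell,\qquad(U^{\ell-1})^\top U^{\ell-1}\approx C_\ell.
\]
\end{prop}
\begin{proof}
By Lemmas~\ref{lm:large} and~\ref{lm:controls}, $|\theta^\ell|$ and $|z^\ell|$ are $\Oexp(1)$, with exponential rates that do not depend on $k$. The same then holds for all matrices in \eqref{eq:matrix}. It also holds for $U^\ell$, by Lemma~\ref{lm:apriori}. Hence the relation $\approx$ between such matrices is preserved by maps that are uniformly continuous on bounded sets, uniformly in the number of rows. Products, $\phi$, the square root of $m\times m$ matrices and $\Phi_\ell$ are such maps.

We prove by induction that
\begin{equation}\label{eq:ind}
\frac{H^\ell_{J_\ell}}{s_\ell}\approx v^\ell,\qquad
\max_{j\notin J_\ell}|U_j^\ell|\approx0,\qquad
(U^\ell_{J_\ell^c})^\top U^\ell_{J_\ell^c}\approx c_\ell^2B_\ell,
\end{equation}
and obtain the two claims along the way. For $\ell=0$ these are identities, since there are no rows outside $J_0$. Assume \eqref{eq:ind} for $\ell-1$, and write $J=J_\ell$.

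\emph{(i) Kernels.} The first relation gives $U^{\ell-1}_{J_{\ell-1}}\approx c'_{\ell-1}v^{\ell-1}$. Together with the other two and Lemma~\ref{lm:phi}, this yields
\begin{equation}\label{eq:kernels}
(U^{\ell-1})^\top U^{\ell-1}\approx C_\ell,\qquad\Sigma_\ell\approx a_\ell^2C_\ell,\qquad\Phi_\ell(0,U^{\ell-1})\approx B_\ell.
\end{equation}

\emph{(ii) Exceptional units.} The operator norm of $(\Sigma_\ell+\zeta\,\mathrm{Id})^{1/2}-\Sigma_\ell^{1/2}$ is at most $\sqrt\zeta$, and $\sqrt{\zeta/p}\,Z_j^\ell=\oexp(1)$. By the definition of $z^\ell$,
\[
\tilde G^\ell_J/s_\ell=z^\ell\Sigma_\ell^{1/2}+\oexp(1)\approx a_\ell z^\ell C_\ell^{1/2}.
\]
Next consider $(G^\ell-\tilde G^\ell)/s_\ell=(W^{\bullet,\ell}-D)H^{\ell-1}/(\sqrt n\,s_\ell)$. By \eqref{eq:sparse}, with overwhelming probability, $D$ and the large weights outside the block contribute a matrix of norm at most
\[
(\Delta+|D|/b_\ell)\,\|H^{\ell-1}\|_{(\nu)}/s_{\ell-1}\approx0.
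\]
The block contributes nothing outside the rows $J$. On those rows it contributes
\[
\frac{b_\ell s_{\ell-1}}{\sqrt n\,s_\ell}\ \theta^\ell\ \frac{H^{\ell-1}_{J_{\ell-1}}}{s_{\ell-1}}\approx a'_\ell\theta^\ell v^{\ell-1}.
\]
Therefore $G^\ell_J/s_\ell\approx\gamma^\ell$, which gives the first relation in \eqref{eq:ind}. We also obtain $(G^\ell_{J^c}-\tilde G^\ell_{J^c})/s_\ell\approx0$.

\emph{(iii) Bulk.} Since $s_\ell\le\sqrt n\,\kappa_\ell$, the last relation implies
\[
U^\ell_{J^c}\approx\phi(\tilde G^\ell_{J^c})/(\sqrt n\,\kappa_\ell).
\]
Lemma~\ref{lm:apriori}(ii) now gives the second relation in \eqref{eq:ind}. It also shows that restoring the $k$ rows in $J$ changes the Gram matrix of the right-hand side by $\oexp(1)$. The third relation then follows from Lemma~\ref{lm:apriori}(iii) and \eqref{eq:kernels}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ldp} (Large deviations at every speed)}]
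We may treat separately the subsequences on which $p\ge n^\delta$ and $p<n^\delta$.

\medskip\noindent\emph{Step 1: finite input sets, $p\ge n^\delta$.}
Fix $y\in\R^m$ and $\eta>0$. Let $\xi$ be an effective network of some size $k$ with $|F(\xi)-y|<\eta$. By Lemma~\ref{lm:controls} and the continuity of $F$,
\[
\PP(\Delta=0,\ |F(\hat\xi)-y|<\eta)\ge\exp(-p\cost(\xi)-o(p)).
\]
By Proposition~\ref{prop:approx}, the event $\{\Delta=0,\ |g/s_L-F(\hat\xi)|>\eta\}$ has exponential rate $-\infty$. Optimizing over $\xi$ gives
\[
\liminf p^{-1}\log\PP(|g/s_L-y|<2\eta)\ge-I_S(y).
\]

For the upper bound, fix $A>0$. By Proposition~\ref{prop:approx}, choose $\varepsilon>0$ such that for every $k$, eventually,
\[
\PP(\Delta\le\varepsilon,\ |g/s_L-F(\hat\xi)|>\eta)\le\e^{-Ap}.
\]
By Lemma~\ref{lm:large}, choose $k'$ with the following property. Outside an event of probability $\e^{-Ap}$, removing the $k'$ largest entries of each $W^{\bullet,\ell}$ leaves a matrix of norm at most $\varepsilon b_\ell$. The removed entries touch at most $2k'$ units of each layer. Take $k=2k'+1$. Then some relabeling of the units, fixing unit $1$ of layer $L$, achieves $\Delta\le\varepsilon$. A fixed list of at most $n^{kL}$ relabelings suffices, and each of them preserves $g$ and the law of the weights. Consequently, for every event $\mathcal B$ invariant under these relabelings,
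\begin{equation}\label{eq:union}
\PP(\mathcal B)\le\e^{-Ap}+n^{kL}\,\PP(\mathcal B,\ \Delta\le\varepsilon).
\end{equation}
Apply this to $\mathcal B=\{|g/s_L-y|<\eta\}$, and use Lemma~\ref{lm:controls} and $n^{kL}=\e^{o(p)}$. We get
\[
\limsup p^{-1}\log\PP(|g/s_L-y|<\eta)\le-\min\big\{A,\ \inf\{\cost(\xi):|F(\xi)-y|\le2\eta\}\big\},
\]
where the infimum may be taken over networks of all sizes. Let $A\to\infty$, then $\eta\to0$. Lemma~\ref{lm:apriori}(i) gives exponential tightness, so the local criterion yields the LDP on $S$ with rate $I_S$.

\medskip\noindent\emph{Step 2: exponential tightness, $p\ge n^\delta$.}
Enclose $\X$ in a cube centered at the origin. Its dyadic grid of level $i$ has $O(2^{di})$ pairs of neighbors, at distance of order $2^{-i}$. Consider the continuous functions on the cube that vanish at $0$ and whose increments between neighbors of level $i$ are at most $M2^{-i/2}$ for all $i$. By chaining and the Arzel\`a--Ascoli theorem, they form a compact set $\mathcal K_M$.

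The levels $i\le p$ contain $\e^{O(p)}$ pairs. By the last assertion of Lemma~\ref{lm:apriori} and a union bound, the largest difference quotient of $g/s_L$ over these pairs is $\Oexp(1)$.

For the finer levels, the Lipschitz constant of $g$ is at most $\prod_\ell|W^\ell|$. We have $|W^\ell|\le T(n+d)+|W^{\bullet,\ell}|$ and $n\le p^{1/\delta}$. So the product is $\Oexp(p^{A_0})$ for some $A_0$, and hence $\oexp(2^{p/2})$. This bounds the increments at all levels $i>p$. Therefore $\limsup p^{-1}\log\PP(g/s_L\notin\mathcal K_M)\to-\infty$ as $M\to\infty$.

\medskip\noindent\emph{Step 3: slow speeds, $p<n^\delta$.}
Put $\bar p=n^\delta$. By \eqref{eq:delta}, at both speeds $p$ and $\bar p$ all the $b_\ell$ and $s_\ell$ with $\ell\ge1$ are at most $n^{1/5}$. Hence $\kappa_\ell=1$ and $c'_\ell=0$ for $\ell\ge1$, and $a_L=1$, $a'_L=0$. At speed $p$ we thus have $s_L=\sqrt p$ and $I_S=\frac12\|\cdot\|^2_{K_L}$.

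Write $H=H^{L-1}$, and apply the preceding results at speed $\bar p$. Proposition~\ref{prop:approx} together with \eqref{eq:union} gives the first of the following estimates, and Lemma~\ref{lm:apriori}(i) gives the others:
\[
H^\top H/n=K_L+\oexp(1),\qquad\max_i|H_i|=\Oexp(n^{1/5}),\qquad g-\tilde G_1^L=\Oexp(n^{-1/10}).
\]
An event that is overwhelming at speed $\bar p$ is overwhelming at speed $p$. So there is an overwhelming event in the past of layer $L$ on which $H^\top H/n\to K_L$ uniformly and $\max_i|H_i|\le n^{1/4}$. On it, for fixed $\lambda$, the numbers $t_i=\sqrt{p/n}\,\lambda\cdot H_i$ satisfy $T\max_i|t_i|\to0$. The Taylor expansion used in Lemma~\ref{lm:mgf} gives
\[
p^{-1}\log\E[\e^{\sqrt p\,\lambda\cdot\tilde G^L_1}\mid\text{past}]\to\tfrac12\lambda^\top K_L\lambda.
\]
The G\"artner--Ellis theorem gives the LDP on $S$ for $\tilde G_1^L/\sqrt p$. It transfers to $g/\sqrt p$, since the difference is $\oexp(1)$.

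For exponential tightness, fix $A$. Apply Lemma~\ref{lm:apriori} at speed $\bar p$ to the difference quotients over all pairs of neighbors of levels $i\le\bar p$. For a suitable $M$, outside an event of probability $\e^{-A\bar p}$, all of them satisfy
\[
|H|\le M\sqrt n,\qquad\max_j|H_j|\le Mn^{1/5},\qquad|G_1^L-\tilde G_1^L|\le1.
\]
Given the past and the first two bounds, $\tilde G^L_1$ is a sum of independent centered terms bounded by $TMn^{-3/10}$, with total variance at most $M^2$. By Bernstein's inequality, for large $n$ and $t\le\sqrt n$, the conditional probability of $|\tilde G_1^L|>2M\sqrt t$ is at most $2\e^{-t}$. Take $t=Ap+(d+1)i$ at level $i$. The total failure probability is $O(\e^{-Ap})$. Otherwise the increments of $g/\sqrt p$ at each level $i\le\bar p$ are $O(\sqrt{1+i}\,2^{-i})$. The Lipschitz bound of Step 2, at speed $\bar p$, handles the finer levels.

\medskip\noindent\emph{Step 4: the rate function on $\X$.}
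By lifting, it remains to show that $\sup_SI_S(f|_S)=I(f)$. Restricting an effective network to $S$ does not increase its cost, so $I_S(f|_S)\le I(f)$. Conversely, an element of the RKHS of a restricted kernel has an extension with the same norm. So an effective network on $S$ extends to $\X$, layer by layer, at the same cost.

Outputs of networks of cost at most $M$ have a common Lipschitz constant. To see this, fix $x,x'$ and put $d_0=|x-x'|$ and
\[
d_\ell=|\gamma^{(\ell)}(x)-\gamma^{(\ell)}(x')|+\|\Gamma_\ell(x)-\Gamma_\ell(x')\|_{L^2}.
\]
The second term is at most $d_{\ell-1}$. By the reproducing property and the bound $|\theta^{(\ell)}|\le M^{1/\beta_\ell}$, the first is at most $(\sqrt{2M}+M^{1/\beta_\ell})d_{\ell-1}$.

Suppose now that $\sup_SI_S(f|_S)<M$. For $\eta>0$, choose an $\eta$-dense finite set $S$, and a network of cost less than $M$ whose output is within $\eta$ of $f$ on $S$. As $\eta\to0$, the extended outputs converge uniformly to $f$. Hence $I(f)\le M$.
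\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:gauss} (Gaussian layers)}]
Impose \eqref{eq:delta} only on the non-Gaussian layers, and decrease $\delta$ so that $p\le n^{1-\delta}$. Then Lemma~\ref{lm:scales} holds by the first line of its proof. In a Gaussian layer take $\tilde W=W$ and $W^\bullet=D=0$, and omit the layer from the definition of $\Delta$. Lemma~\ref{lm:mgf} holds there with $\varepsilon_n=0$. Elsewhere, boundedness of $\tilde w$ was used only for sub-Gaussian tail bounds, for the Taylor expansion in Step 3, and to bound $|W^\ell|$. The first two are immediate for Gaussian sums, and $|W^\ell|=\Oexp(n+\sqrt p)$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:quantile} (Extreme quantiles of a unit)}]
It suffices to argue along a regime, with $\X=\{x\}$. Divide $y_\ell$ by $s_\ell$ and $V_\ell$ by $\kappa_{\ell-1}^2$. The recursion \eqref{eq:rec} converges, locally uniformly in $(t_\ell,t'_\ell)_\ell$, to
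\[
\bar y_\ell=a_\ell\sqrt{2t_\ell\bar V_\ell}+a'_\ell(t'_\ell)^{1/\beta_\ell}\bar y_{\ell-1},\qquad
\bar V_{\ell+1}=\tfrac12c_\ell^2\bar V_\ell+(c'_\ell)^2\bar y_\ell^2,
\]
with $\bar y_0=|x|_*$ and $\bar V_1=|x|^2$. Let $\psi(M)$ be the maximum of $\bar y_L$ under $\sum_\ell(t_\ell+t'_\ell)\le M$. Then $\Psi_n(p)/s_L\to\psi(1)$.

The function $\psi$ is continuous. It is positive for $M>0$, because $\max\{a_\ell,a'_\ell\}=\max\{c_\ell,c'_\ell\}=1$. It is strictly increasing, because multiplying all $t_\ell,t'_\ell$ by $\lambda>1$ multiplies $\bar y_L$ by at least $\sqrt\lambda$.

We claim that $\psi(M)$ is the largest output of an effective network of cost at most $M$. Given a network, let $t_\ell$ and $t'_\ell$ be the two terms of the cost of layer $\ell$. By symmetry, $B_\ell(x,x)=C_\ell(x,x)/2$. Since $\beta_\ell<2$,
\[
|u^{(\ell)}(x)|\le\sqrt{2t_\ell C_\ell(x,x)},\qquad|\theta^{(\ell)}|\le(t'_\ell)^{1/\beta_\ell},\qquad|\theta^{(1)}x|\le(t'_1)^{1/\beta_1}|x|_*.
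\]
By induction, $|\gamma^{(\ell)}(x)|\le\bar y_\ell$ and $C_\ell(x,x)\le\bar V_\ell$. A network of size one attains equality throughout, which proves the claim.

It follows that $I(y)\ge M$ for $y\ge\psi(M)$, and that $I(\psi(M))\le M$. Take $0<M<1<M'$. By Theorem~\ref{thm:ldp}, eventually
\[
\PP(g(x)>\psi(M)s_L)>\e^{-p}>\PP(g(x)>\psi(M')s_L).
\]
Letting $M,M'\to1$ gives $Q_n(p)/s_L\to\psi(1)\in(0,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iid} (Identically distributed layers)}]
\emph{(i)} Put $\rho=b/\sqrt n$. Once $b\ge\sqrt p$, induction in \eqref{eq:scales} gives, for $\ell\ge1$,
\[
s_\ell=\max\{\sqrt p,\sqrt n\rho^\ell\},\qquad\kappa_\ell=\max\{1,\rho\}^\ell.
\]
By passing to subsequences, we may work in a regime where $\rho$ is either bounded below or tends to zero.

If $\rho$ is bounded below, then $\sqrt p\,\kappa_{\ell-1}/s_\ell=O(\sqrt p/b)\to0$. So $a_\ell=0$ and $a'_\ell=1$ for all $\ell$, and $(\alpha,\alpha')=(0,1)$.

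If $\rho\to0$, then $c'_\ell=0$ for $\ell\ge1$, so $C_L=K_L$. Also $(a_L,a'_L)=(\alpha,\alpha')$. If $\alpha'=0$, the earlier exceptional units do not affect the output. If $\alpha'>0$, then $\sqrt p=O(\sqrt n\rho^L)$, so $a_\ell=0$ and $a'_\ell=1$ for $\ell<L$.

In every case, after setting to zero the parameters that do not affect the output, $F(\xi)=\alpha u+\alpha'f_\theta$ with cost $\frac12\|u\|_{K_L}^2+\sum|\theta^{(\ell)}_{ji}|^\beta$. Closed balls of the RKHS and level sets of $R$ are compact in $\mathcal C(\X)$, being closed, bounded and equi-Lipschitz. Extracting convergent subsequences of $u$ and $f_\theta$ in \eqref{eq:rate} gives \eqref{eq:infconv} and shows that the infimum is attained.

\emph{(ii)} Take $\X=\{x\}$. The bounds in the previous proof and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:R}
R(f)\ge L\big(|f(x)|/|x|_*\big)^{\beta/L}.
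\end{equation}
A chain of single units, with equal cost in each layer, attains equality.

Let $A$ and $A'$ be the coefficients of $(1-\lambda)^2$ and $\lambda^{\beta/L}$ in \eqref{eq:tail}, and choose $p=\min\{A,A'\}\to\infty$. Along a subsequence, $p/A\to\omega$ and $p/A'\to\omega'$, with $\max\{\omega,\omega'\}=1$. By regular variation,
\[
\frac{\sqrt p}t\to\sqrt{\frac\omega{2K_L(x,x)}},\qquad\frac{b(p)^L}{n^{(L-1)/2}\,t}\to\frac{(L\omega')^{L/\beta}}{|x|_*}.
\]
In particular $s_L/t$ has a positive finite limit. By (i) and the equality in \eqref{eq:R}, $g(x)/t$ satisfies an LDP with speed $p$ and rate
\[
\mathcal J(y)=\min\{y_1^2/\omega+|y_2|^{\beta/L}/\omega':y_1+y_2=y\},
\]
with the convention $0/0=0$. This function is continuous and nondecreasing on $[0,\infty)$. Hence $-p^{-1}\log\PP(g(x)>t)\to\mathcal J(1)\in(0,1]$. The right-hand side of \eqref{eq:tail}, divided by $p$, has the same limit.
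\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:post} (Posterior concentration)}]
The posterior has density proportional to $\e^{-N\mathcal L_N(f)}$ with respect to the prior, where $\mathcal L_N(f)=(2\sigma^2N)^{-1}\sum_{i\le N}(Y_i-f(X_i))^2$. Let $\mathcal L=\E\mathcal L_N$. Then $\mathcal L+I$ equals \eqref{eq:obj} up to a constant. By the law of large numbers, almost surely, the $\mathcal L_N$ are equi-Lipschitz on bounded subsets of $\mathcal C(\X)$ and converge to $\mathcal L$ on a countable dense set. They therefore converge everywhere.

Apply the lower bound of Theorem~\ref{thm:ldp} to small balls around a minimizer. The normalizing constant is at least $\exp(-N\min(\mathcal L+I)-o(N))$.

Let $\mathcal A$ be the closed set in the statement. Since $\mathcal L_N\ge0$, exponential tightness allows us to restrict the integral over $\mathcal A$ to a compact subset. Cover this subset by finitely many small balls, and apply the upper bound of Theorem~\ref{thm:ldp} to each. The integral has exponential rate at most $-\inf_{\mathcal A}(\mathcal L+I)$. As $\mathcal L+I$ has compact level sets, this infimum is strictly larger than the minimum.
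\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:signal} (Signal strength)}]
Define a Hilbert seminorm by
\[
[f]^2=\min_u\{\sigma^{-2}\|f-\alpha u\|^2_{L^2(\mu)}+\|u\|^2_{K_L}\}.
\]
It satisfies $[f]\le\|f\|_\infty/\sigma$. After minimizing over $u$, \eqref{eq:obj} becomes $\frac12[f_0-\alpha'f_1]^2+R(f_1)$. Comparing an optimal $f_1$ with $0$ gives
\[
R(f_1)\le\tfrac12[f_0]^2-\tfrac12[f_0-\alpha'f_1]^2\le[f_0]\min\{[f_0],[f_1]\}\le[f_0]^{2-\beta/L}[f_1]^{\beta/L}.
\]
Inequality \eqref{eq:R} holds at every nonzero $x\in\X$. So the right-hand side is at most a constant times $\lambda^{2-\beta/L}R(f_1)$. For small $\lambda$ this forces $R(f_1)=0$, hence $f_1=0$. The remaining problem in $u$ is strictly convex.

For any $\lambda$, the choice $u=0$, $f_1=f_0/\alpha'$ has objective $R(\lambda f_\theta/\alpha')=O(\lambda^{\beta/L})$. This gives the stated error bound. Finally, $f_{\rm ker}$ is linear in $f_0$, so its error is proportional to $\lambda$. The error is not zero, since otherwise multiplying $f_{\rm ker}$ by $1-\varepsilon$ would decrease the objective for small $\varepsilon>0$.
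\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andreis et~al.(2026)]{abh}
L.~Andreis, F.~Bassetti and C.~Hirsch. LDP for the covariance process in fully connected Gaussian neural networks. \emph{Electronic Journal of Probability}, 2026.

\bibitem[Augeri(2016)]{augeri}
F.~Augeri. Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails. \emph{Electronic Journal of Probability}, 21, 2016.

\bibitem[Bingham et~al.(1989)]{bgt}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1989.

\bibitem[Bordenave and Caputo(2014)]{bc}
C.~Bordenave and P.~Caputo. A large deviation principle for Wigner matrices without Gaussian tails. \emph{Annals of Probability}, 42, 2014.

\bibitem[Brosset et~al.(2020)]{brosset}
F.~Brosset, T.~Klein, A.~Lagnoux and P.~Petit. Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164, 2020.

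\bibitem[Celli(2026)]{celli}
L.~Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

\bibitem[Dembo and Zeitouni(1998)]{dz}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[Fortuin et~al.(2022)]{fortuin}
V.~Fortuin, A.~Garriga-Alonso, S.~W. Ober, F.~Wenzel, G.~R\"atsch, R.~E. Turner, M.~van der Wilk and L.~Aitchison. Bayesian neural network priors revisited. \emph{ICLR}, 2022.

\bibitem[Gantert et~al.(2026)]{gpt}
N.~Gantert, J.~Prochno and P.~Tuchel. Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle. arXiv:2602.01168, 2026.

\bibitem[Hanin(2023)]{hanin}
B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Annals of Applied Probability}, 33, 2023.

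\bibitem[Lee et~al.(2023)]{lee}
H.~Lee, F.~Ayed, P.~Jung, J.~Lee, H.~Yang and F.~Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Macci et~al.(2026a)]{mpt}
C.~Macci, B.~Pacchiarotti and G.~L. Torrisi. Large and moderate deviations for Gaussian neural networks. \emph{Journal of Applied Probability}, 2026.

\bibitem[Macci et~al.(2026b)]{functional}
C.~Macci, B.~Pacchiarotti, K.~Papagiannouli, G.~L. Torrisi and D.~Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276, 2026.

\bibitem[Matthews et~al.(2018)]{matthews}
A.~G. de~G. Matthews, M.~Rowland, J.~Hron, R.~E. Turner and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. \emph{ICLR}, 2018.

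\bibitem[Nagaev(1969)]{nagaev}
A.~V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. \emph{Theory of Probability and its Applications}, 14, 1969.

\bibitem[Neal(1996)]{neal}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem[Noci et~al.(2021)]{noci}
L.~Noci, G.~Bachmann, K.~Roth, S.~Nowozin and T.~Hofmann. Precise characterization of the prior predictive distribution of deep ReLU networks. \emph{NeurIPS}, 2021.

\bibitem[Papagiannouli et~al.(2026)]{ptz}
K.~Papagiannouli, D.~Trevisan and G.~P. Zito. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.

\bibitem[Savarese et~al.(2019)]{savarese}
P.~Savarese, I.~Evron, D.~Soudry and N.~Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.

\bibitem[Vershynin(2018)]{vershynin}
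R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vladimirova et~al.(2019)]{vlad19}
M.~Vladimirova, J.~Verbeek, P.~Mesejo and J.~Arbel. Understanding priors in Bayesian neural networks at the unit level. \emph{ICML}, 2019.

\bibitem[Vladimirova et~al.(2021)]{vag}
M.~Vladimirova, J.~Arbel and S.~Girard. Bayesian neural network unit priors and generalized Weibull-tail property. \emph{ACML}, 2021. arXiv:2110.02885.

\bibitem[Vogel(2025)]{vogel}
Q.~Vogel. Large deviations of Gaussian neural networks with ReLU activation. \emph{Statistics and Probability Letters}, 2025.

\bibitem[Zavatone-Veth and Pehlevan(2021)]{zp}
J.~A. Zavatone-Veth and C.~Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
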